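\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\tO}{\widetilde O}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\re}{Re}

\title{Leftmost Eigenvalue Sums and Densities of Sparse Symmetric Matrices in $\tO(mn)$ Bit Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a real symmetric $n\times n$ matrix with $\|A\|\le1$ and at most $m\ge n$ nonzero entries. For any index $k<n$, we approximate the $k$th smallest eigenvalue, the sum of the $k$ smallest eigenvalues, and any $m$ entries of an associated density matrix to accuracy $\eps$ in $\tO(mn)$ bit operations. The algorithm is randomized, and $\tO$ hides a polynomial in $\log(n/\eps)$ and the bit length of the entries. It needs no spectral gap, no separators and no fast matrix multiplication. The main tool represents the inverse of a slightly perturbed matrix by two long integer vectors, and also gives the determinant. If $A$ is positive definite, comes with a good preconditioner that can be applied exactly at cost $T\ge m$, and has at most $N$ eigenvalues below twice the $k$th, the cost becomes $\tO(NT)$. A bound of $\tO(m^{2-c})$ for the eigenvalue sum would refute the directed cycle hypothesis of fine-grained complexity.
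\end{abstract}

\section{Introduction}

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of a sparse symmetric matrix $A$, with orthonormal eigenvectors $v_1,\dots,v_n$. Many computations ask for a large number $k$ of leftmost eigenpairs only in order to form
\[
\lambda_k,\qquad E_k=\sum_{i\le k}\lambda_i,\qquad\text{and selected entries of}\quad P_k=\sum_{i\le k}v_iv_i^T .
\]
In a self-consistent field iteration these are the Fermi level, the band energy and, on the diagonal of $P_k$, the charge density. There $k$ is proportional to $n$. For a graph Laplacian, the entries of $P_k$ on the diagonal and on the edges give the edge lengths of the spectral embedding.

Hou, Huang, Lam and Zhang \cite{HHLZ} designed a hierarchical eigensolver with such applications in mind. Given a multiresolution decomposition of $A$, they estimate its cost as $k\cdot\nnz(A)$ times a power of $\log(n/\eps)$. The estimate counts arithmetic operations, and it leaves out the dense linear algebra on the computed vectors by regarding $k$ as fixed. When $k$ grows with $n$, the omitted part dominates. To our knowledge, the best earlier bit complexity for the three quantities above, for general sparsity patterns and at high accuracy, is that of dense matrix multiplication.

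We show that these quantities can be obtained at the cost aimed for in \cite{HHLZ}, with every bit operation counted. Put $m=\nnz(A)+n$, and let $\tO$ hide a polynomial in $\log(n/\eps)$ and the bit length of the input entries. All our algorithms are randomized. The contributions are as follows.
\begin{itemize}
\item For every symmetric $A$ with $\|A\|\le1$ and every $k<n$, we compute $\lambda_k$, an approximate eigenvector for it, $E_k$, and any $m$ entries of a density matrix, to accuracy $\eps$, in $\tO(mn)$ bit operations (Corollary~\ref{cor:main}). The density matrix is within $\eps$ of $P_k$ if $\lambda_{k+1}-\lambda_k\ge\eps$. Otherwise it may occupy the levels near $\lambda_k$ fractionally.
\item For every nonsingular sparse matrix, symmetric or not, we compute the determinant to relative error $\eps$ and any $m$ entries of the inverse at the same cost, up to a polynomial in the logarithm of the condition number (Theorem~\ref{thm:inverse}).
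\item Suppose that $A$ is positive definite with $\log(1/\lambda_1)=\tO(1)$. Suppose also that we are given a preconditioner of polylogarithmic quality that can be applied exactly at cost $T\ge m$, and an integer $N$ with $\lambda_{N+1}\ge2\lambda_k$. Then the first bound improves to $\tO(NT)$ (Theorem~\ref{thm:main}). This is $\tO(k\cdot\nnz(A))$ when $N=\tO(k)$ and $T=\tO(m)$.
\item For $m=\tO(n)$ the exponent $2$ for computing $E_k$ is optimal under the directed cycle hypothesis, even for matrices with a constant gap (Theorem~\ref{thm:lower}).
\end{itemize}
We do not list all $k$ eigenvectors within these bounds, and in that respect we solve a smaller problem than \cite{HHLZ}. A segment of $\sqrt m$ consecutive eigenvalues can be listed at no extra cost (Theorem~\ref{thm:segment}).

\subsection{Overview of the algorithm}

A rational approximation of the step function reduces all three quantities to selected entries of polylogarithmically many resolvents. These resolvents may be badly conditioned, and we need $n$ or more entries of each, spread over all columns. Solving one linear system per column is too slow.

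Instead we use the accuracy tolerance to change the arithmetic of the matrix. We scale it by a large integer and add a relatively tiny structured perturbation. The resulting integer matrix $C$ has three properties.
\begin{enumerate}
\item It is bidiagonal modulo a fixed integer $p$. A system $Cx=f$ can therefore be solved exactly, by $p$-adic lifting, with $\tO(n)$ matrix-vector products on short numbers.
\item With probability at least $0.9$, the fraction $g^TC^{-1}f$, for random $f$ and $g$, has the whole determinant $\Delta$ as its denominator. In that case the two solutions $C^{-1}f$ and $C^{-T}g$ determine every entry of $C^{-1}$ modulo $1$, through one multiplication modulo $\Delta$.
\item The entries of $C^{-1}$ are smaller than $1/2$ in modulus, so their values modulo $1$ determine them.
\end{enumerate}
To illustrate the last two points, take $C=\left(\begin{smallmatrix}7&1\\2&9\end{smallmatrix}\right)$. The first column and first row of $C^{-1}$ are $(9,-2)/61$ and $(9,-1)/61$. Since $(-2)(-1)\,9^{-1}\equiv7\pmod{61}$, the remaining entry is $7/61$.

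The construction touches the matrix only through exact products. It therefore applies to the compressed stiffness and mass matrices $\Psi^TA\Psi$ and $\Psi^T\Psi$ of \cite{HHLZ} without forming them. This replaces the factor $n$ by the compressed dimension.

\subsection{Previous Works}

Banks, Garza-Vargas, Kulkarni and Srivastava \cite{BGKS} diagonalize dense matrices in $n^{\omega+o(1)}$ bit operations at inverse polynomial accuracy, where $\omega$ is the exponent of matrix multiplication. Sobczyk, Mladenovi\'c and Luisier \cite{SML} obtain this exponent for spectral projectors and density matrices. A recent preprint gives $\omega\le9/4$ \cite{OAI}. Stochastic estimators of spectral sums can be faster, but their cost is polynomial in $1/\eps$ \cite{MNSUW}. Linear scaling methods rely on decay of the density matrix \cite{BBR}. Pole expansion with selected inversion \cite{LCYH} takes about $n^2$ arithmetic operations on three-dimensional meshes and depends on small separators. Our reduction to resolvent entries follows that method. Our way of computing the entries is different.

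For one sparse linear system, Peng and Vempala \cite{PV} and Nie \cite{Nie} went below matrix multiplication time. Kelner \cite{Kelner} then reached $\tO(mn)$ bit operations. Our Lemma~\ref{lem:lift} is Dixon's lifting \cite{Dixon} applied to a perturbed matrix. By itself it gives a bound of Kelner's type, and we claim no priority for that step. A linear solver yields an eigenvector near a given shift, but it does not give the index of the eigenvalue, and the direct way to obtain an accurate trace or diagonal takes $n$ solves. Liu, Nguyen and Yang \cite{LNY} treat sparse eigenproblems in linear space, with larger running times.

Reading a determinant from the denominator of a random solution is a standard idea in exact linear algebra \cite{ABM,EGV}. Storjohann \cite{Sto} represents the adjugate of a dense integer matrix by outer products modulo its invariant factors and recovers the inverse from them. Identity \eqref{eq:rankone} below is the case of one invariant factor. Our contribution at this point is a perturbation that keeps products fast, makes lifting free of any matrix inversion, and provably forces that case for every input. Its analysis uses the hashing property of random Hankel matrices \cite{MNT} for small primes, and an elimination argument in the style of \cite{Poonen} for large ones.

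\subsection{Outline}

Section~\ref{sec:prelim} fixes the model and the quoted tools. Section~\ref{sec:inverse} proves the theorem on determinants and inverses. Section~\ref{sec:compress} compresses the eigenproblem, and Section~\ref{sec:filter} constructs the rational filter. The main results are assembled in Section~\ref{sec:overall}. Section~\ref{sec:lower} contains the conditional lower bound, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Exact Operators}

We count bit operations on a random access machine, and $\|\cdot\|$ is the Euclidean or spectral norm. One integer $\ell$, larger than a suitable absolute constant, controls all logarithmic quantities. Input dimensions are at most $2^\ell$, and from now on $\tO(f)$ means $f\cdot\ell^{O(1)}$.

\begin{definition}
A matrix $X$ has \textbf{length} $\ell$ if $2^\ell X$ is an integer matrix and $\|X\|\le2^\ell$. It is an \textbf{exact operator of cost} $T$ if $T$ is at least its number of rows and of columns, and if $Xx$ and $X^Ty$ can be computed exactly in $T$ bit operations for vectors $x,y$ with entries in $\{0,1\}$.
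\end{definition}

A sparse matrix of length $\ell$ has cost $\tO(m)$. An $N\times N$ Hankel matrix of length $\ell$ has cost $\tO(N)$, by fast integer multiplication.

\begin{lemma}\label{lem:ops}
An exact operator of length $\tO(1)$ and cost $T$ can be applied to an integer vector with $w$-bit entries in $\tO(wT)$ bit operations. Sums, products and block matrices of $\tO(1)$ such operators have length $\tO(1)$ and cost $\tO(T)$.
\end{lemma}

\begin{proof}
Split the positive and negative parts of the vector into binary digits, apply the operator to each digit vector, and add the results starting from the least significant one. The carries have $\tO(1)$ bits. For a product, apply the factors in turn. All intermediate vectors then have entries of $\tO(1)$ bits.
\end{proof}

\subsection{Density Matrices}

The projector $P_k$ is not determined by $A$ when $\lambda_k=\lambda_{k+1}$. We therefore allow fractional occupation near $\lambda_k$.

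\begin{definition}
Let $1\le k<n$. A matrix $P=\sum_i o_iv_iv_i^T$ with $o_i\in[0,1]$ is an \textbf{$\eps$-density matrix} of order $k$ for $A$ if $|\sum_io_i-k|\le\eps$ and
\[
o_i\ge1-\eps\ \text{ whenever }\lambda_i\le\lambda_{k+1}-\eps,\qquad
o_i\le\eps\ \text{ whenever }\lambda_i\ge\lambda_k+\eps .
\]
\end{definition}

The conditions weaken as $\eps$ grows. If $\lambda_{k+1}-\lambda_k\ge\eps$, they imply $\|P-P_k\|\le\eps$.

\begin{lemma}\label{lem:energy}
If $0\preceq A\preceq I$ and $P$ is an $\eps$-density matrix of order $k$, then $|\tr(AP)-E_k|\le(n+1)\eps$.
\end{lemma}

\begin{proof}
We have
\[
\tr(AP)-E_k=\sum_i(o_i-\mathbf 1_{i\le k})(\lambda_i-\lambda_k)+\lambda_k\Big(\sum_io_i-k\Big).
\]
In each term of the first sum both factors have modulus at most $1$, and by the definition one of them has modulus at most $\eps$.
\end{proof}

\subsection{Tools From The Literature}

We quote three results. The third is used only in Theorem~\ref{thm:segment}. Throughout, $\omega_0\in(\omega,3]$ is a fixed number.

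\begin{itemize}
\item[(T1)] Multiplication, division and modular inversion of $w$-bit integers take $w(\log w)^{O(1)}$ bit operations. The same holds for rational reconstruction \cite{WP}: a fraction whose numerator and denominator have modulus at most $W$ can be recovered from its residue modulo a $w$-bit integer that exceeds $2W^2$ and is coprime to the denominator.
\item[(T2)] Sparse subspace embeddings \cite{Cohen}. Given $N\le n$ and $\delta<1/2$, one can sample in nearly linear time a matrix $\Phi\in\{0,\pm1\}^{n\times N'}$ with $N'=O(N\log(N/\delta))$ and $O(\log(N/\delta))$ nonzero entries per row. For any fixed subspace of dimension at most $N$, with probability at least $1-\delta$, every $x$ in the subspace satisfies $\|\Phi^Tx\|^2\ge\|x\|^2/2$.
\item[(T3)] Let $G_0,G_1$ be symmetric $s\times s$ matrices of length $\ell$ with $G_0\succeq2^{-\ell}I$. The eigenvalues of $G_0^{-1}G_1$ can be found within $2^{-\ell}$, with failure probability $2^{-\ell}$, in $\tO(s^{\omega_0})$ bit operations.
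\end{itemize}
To obtain (T3), form $G_0^{-1}G_1$ by Newton's iteration and apply the backward stable diagonalization of \cite[Theorem 1.6]{BGKS}. The matrix is similar to a symmetric one through $G_0^{1/2}$, so the Bauer--Fike theorem turns backward error into eigenvalue error with a loss of $2^{O(\ell)}$. Medians of sorted outputs reduce the failure probability.

\section{Compression Of The Inverse By Two Vectors}\label{sec:inverse}

In this section $B\in\R^{N\times N}$ is an exact operator of length $\ell$ and cost $T$, with $\|B^{-1}\|\le2^\ell$. It need not be symmetric.

Let $p<2^{121}$ be the product of the primes below $100$, and put
\[
L=2^{10\ell},\qquad R=L^3,\qquad Q=L^5 .
\]
Let $S$ be the shift with $Se_i=e_{i+1}$ and $Se_N=0$. Draw $h_2,\dots,h_{2N}$, a scalar $x$, and the entries of two vectors $f,g\in\mathbb Z^N$ independently and uniformly from $\{0,\dots,R-1\}$. With the Hankel matrix $H=(h_{i+j})$, define the integer matrices
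\begin{equation}\label{eq:C}
C_0=I+S+p\,(2^\ell QB+H),\qquad C=C_0+p\,xI .
\end{equation}
Then $C$ is an exact operator of cost $\tO(T)$, and $\|C_0\|,\|C\|\le L^6$. For every outcome of the random choices, $\widetilde B=C/(2^\ell pQ)$ satisfies
\begin{equation}\label{eq:close}
\|\widetilde B-B\|\le\frac{(N+2)R}{2^\ell Q}\le\frac1L,\qquad\|\widetilde B^{-1}\|\le2^{\ell+1}.
\end{equation}
We write
\[
\Delta=\det C,\qquad\gamma=g^T\adj(C)f,\qquad\text{so that}\quad g^TC^{-1}f=\gamma/\Delta .
\]
Since $C\equiv I+S\pmod p$, we have $\Delta\equiv1\pmod p$.

\begin{lemma}\label{lem:lift}
The rational vectors $C^{-1}f$ and $C^{-T}g$ can be computed exactly in $\tO(NT)$ bit operations.
\end{lemma}

\begin{proof}
Put $r_0=f$. Given $r_t$, solve $(I+S)y_t\equiv r_t\pmod p$ for $y_t\in\{0,\dots,p-1\}^N$ by forward substitution, and set
\[
r_{t+1}=(r_t-Cy_t)/p .
\]
This is an integer vector, and $\|r_t\|_\infty\le NL^6$ for all $t$ by induction. Each step therefore costs $\tO(T)$. After $J$ steps,
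\[
C\sum_{t<J}p^ty_t=f-p^Jr_J ,
\]
so we know $C^{-1}f$ modulo $p^J$. By Cramer's rule and Hadamard's inequality, its entries have numerators and denominators of modulus at most $L^{6N}$. The denominators divide $\Delta$ and are thus coprime to $p$. Take $J=O(N\ell)$ with $p^J>2L^{12N}$. Radix conversion and (T1) recover each of the $N$ entries at cost $\tO(N)$, and $N\le T$. The transposed system is solved in the same way, with back substitution.
\end{proof}

The next lemma is the reason for the form of \eqref{eq:C}. The term $I+S$ handles the primes below $100$, the Hankel matrix handles the primes up to $L$, and the scalar $x$ handles all larger primes.

\begin{lemma}\label{lem:coprime}
With probability at least $0.9$ we have $\gcd(\gamma,\Delta)=1$.
\end{lemma}

\begin{proof}
Call a prime $q$ \emph{bad} if it divides both $\gamma$ and $\Delta$. Let $\nu_q$ be the dimension of the kernel of $C$ over $\mathbb F_q$. A bad prime has $\nu_q\ge1$. If $\nu_q=1$, then $\adj(C)\not\equiv0\pmod q$. No prime below $100$ is bad, because $\Delta\equiv1\pmod p$.

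\emph{Primes $100<q\le L$.} Fix $x$. The residues modulo $q$ of the entries of $H,f,g$ are within total variation distance $4Nq/R$ of independent uniform residues. Suppose first that they are exactly uniform. Let $z\in\mathbb F_q^N$ be nonzero, and let $j$ be the position of its last nonzero entry. Then $(Hz)_i$ equals $h_{i+j}z_j$ plus terms in earlier variables $h_t$. Hence $Hz$ is uniform on $\mathbb F_q^N$, and so is $Cz$, since $q\nmid p$. Summing over $z$ gives $\mathbb E(q^{\nu_q}-1)\le1$, and Markov's inequality gives
\[
\Pr(\nu_q\ge1)\le\frac1{q-1},\qquad\Pr(\nu_q\ge2)\le\frac1{q^2-1}.
\]
Given $C$ with $\nu_q=1$, the nonzero bilinear form $g^T\adj(C)f$ vanishes with probability at most $2/q$. For the actual distribution we conclude that
\[
\Pr(q\text{ is bad})\le\frac{3}{q(q-1)}+\frac{4Nq}{R}.
\]
The sum over $100<q\le L$ is at most $0.03+4N/L$.

\emph{Primes $q>L$ with $\nu_q\ge2$.} Fix $H$, and consider
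\[
\Gamma=\det[\,e_1,\ C_0e_1,\ \dots,\ C_0^{N-1}e_1\,].
\]
Modulo $p$ this matrix is triangular with unit diagonal, so $\Gamma\ne0$. Also $|\Gamma|\le L^{3N^2}$, so $\Gamma$ has at most $3N^2$ prime factors above $L$. Replacing $C_0$ by $C$ does not change $\Gamma$. If $q\nmid\Gamma$, the vectors $Ce_1,\dots,C^{N-1}e_1$ are therefore independent over $\mathbb F_q$, and $\nu_q\le1$.

It remains to consider the prime factors of $\Gamma$, which do not depend on $x$. For each such $q>L$, the polynomial $x\mapsto\det(C_0+pxI)$ has leading coefficient $p^N$ and hence at most $N$ roots modulo $q$. Each residue class has probability at most $1/q+1/R\le2/L$. Thus the probability that $\nu_q\ge2$ for some $q>L$ is at most $6N^3/L$.

\emph{Primes $q>L$ with $\nu_q=1$.} Fix $C$. Since $0<|\Delta|\le L^{6N}$, there are at most $6N$ such primes. For each of them, $\adj(C)f\equiv0$ has probability at most $2/L$. If $\adj(C)f\not\equiv0$, then $\gamma\equiv0$ has probability at most $2/L$. These primes contribute at most $24N/L$.

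Altogether, a bad prime exists with probability at most $0.03+34N^3/L<0.1$.
\end{proof}

\begin{lemma}\label{lem:rankone}
Put $u=\adj(C)f$ and $w=\adj(C)^Tg$. If $\gamma\gamma'\equiv1\pmod\Delta$, then for all $a,b\in\mathbb Z^N$,
\begin{equation}\label{eq:rankone}
a^TC^{-1}b\ \equiv\ \frac{\gamma'\,(a^Tu)\,(w^Tb)}{\Delta}\pmod 1 .
\end{equation}
\end{lemma}

\begin{proof}
By Jacobi's identity, every $2\times2$ minor of $\adj(C)$ is an integer multiple of $\Delta$. By the Cauchy--Binet formula, so is the determinant of $[a,g]^T\adj(C)[b,f]$. This says that
\[
(a^T\adj(C)b)\,\gamma\equiv(a^Tu)(w^Tb)\pmod\Delta .
\]
Multiply by $\gamma'$ and divide by $\Delta$.
\end{proof}

\begin{thm}\label{thm:inverse}
Let $B\in\R^{N\times N}$, $X\in\R^{n\times N}$ and $Y\in\R^{N\times n'}$ be exact operators of length $\ell$ and cost $T$, with $\|B^{-1}\|\le2^\ell$. In $\tO(NT)$ bit operations one can build a table such that, with probability at least $1-2^{-\ell}$, all of the following hold.
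\begin{itemize}
\item[(i)] The table contains $\det B$ to relative error $2^{-\ell}$.
\item[(ii)] Any entry of $XB^{-1}Y$ is obtained from it within $2^{-\ell}$ in $\tO(N)$ bit operations.
\item[(iii)] Any $s\times s$ submatrix is obtained to the same entrywise accuracy in $\tO((N+s)s^{\omega_0-1})$ bit operations.
\end{itemize}
\end{thm}

\begin{proof}
Put $X_0=2^\ell X$ and $Y_0=2^\ell Y$. One trial runs as follows.
\begin{enumerate}
\item Draw $H,x,f,g$, and compute $C^{-1}f$ and $C^{-T}g$ by Lemma~\ref{lem:lift}.
\item Reduce $g^TC^{-1}f$ to lowest terms, choosing the sign of the denominator so that it is $1$ modulo $p$. Take the numerator as $\gamma$ and the denominator as $\Delta$.
\item Compute $u=\Delta C^{-1}f$, $w=\Delta C^{-T}g$ and $\gamma'=\gamma^{-1}\bmod\Delta$.
\item Store $\Delta$ and the vectors $\bar u=\gamma'X_0u\bmod\Delta$ and $\bar w=Y_0^Tw\bmod\Delta$.
\end{enumerate}
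If no sign works in step 2, or if $u$ or $w$ is not integral, the trial answers $0$ to every query. All denominators that occur divide $\det C$, so all numbers have $\tO(N)$ bits. By (T1) and Lemma~\ref{lem:ops}, a trial costs $\tO(NT)$.

Call the trial good if the event of Lemma~\ref{lem:coprime} occurs. Step 2 then finds the true $\gamma$ and $\Delta$, including the sign, because $p>2$. By \eqref{eq:close}, $\det\widetilde B=\Delta/(2^\ell pQ)^N$ satisfies
\[
|\det\widetilde B/\det B-1|\le(1+2^\ell/L)^N-1\le2^{-2\ell},
\]
which gives (i).

Next let $\Xi=X_0C^{-1}Y_0$. By \eqref{eq:close} we have $\|\Xi\|\le2^{4\ell+1}/(pQ)<1/4$. By Lemma~\ref{lem:rankone}, $\Xi_{ij}$ is therefore the representative of $\bar u_i\bar w_j/\Delta$ modulo $1$ that is nearest to zero. One multiplication and one division give it at cost $\tO(N)$. Moreover
\[
2^{-\ell}pQ\,\Xi=X\widetilde B^{-1}Y,\qquad\|X(\widetilde B^{-1}-B^{-1})Y\|\le2^{4\ell+1}/L\le2^{-2\ell}.
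\]
So $O(\ell)$ bits of $\Xi_{ij}$ suffice for (ii).

For (iii), write $\bar u_i=\sum_t2^t\bar u_{it}$ in binary. With braces denoting the fractional part,
\[
\Xi_{ij}\equiv\sum_t\bar u_{it}\,\{2^t\bar w_j/\Delta\}\pmod1 .
\]
For each $j$, one long division gives all these fractional parts to $O(\ell)$ bits. A submatrix is thus obtained from the product of an $s\times\tO(N)$ matrix and an $\tO(N)\times s$ matrix with entries of $O(\ell)$ bits.

Finally, run $O(\ell)$ independent trials and answer each query by the median. With probability at least $1-2^{-\ell}$ more than half of the trials are good, and then all answers are accurate at once.
\end{proof}

For a sparse $n\times n$ matrix $B$, the choice $X=Y=I$ gives the determinant and any $m$ entries of $B^{-1}$ in $\tO(mn)$ bit operations. Only (iii) uses fast matrix multiplication.

\section{The Compressed Eigen Problem}\label{sec:compress}

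Sections~\ref{sec:compress}--\ref{sec:overall} work under the following assumption. Every sparse symmetric matrix will satisfy it after scaling and shifting, with $Z=I$ and $N=n$.

\begin{assumption}\label{ass}
The symmetric matrix $A\in\R^{n\times n}$ has length $\ell$ and at most $T$ nonzero entries, and $2^{-\ell}I\preceq A\preceq I$. We are given a symmetric exact operator $Z$ of length $\ell$ and cost $T$ with
\[
\ell^{-1}A^{-1}\preceq Z\preceq A^{-1},
\]
and integers $1\le k<n$ and $N\le n$ with $\lambda_{N+1}\ge2\lambda_k$, where $\lambda_{n+1}=\infty$.
\end{assumption}

\begin{remark}
By Lemma~\ref{lem:ops}, a preconditioner is an exact operator if it is a short sum of short products of sparse matrices with short entries. One obtains this form from a localized multiresolution decomposition \cite{HHLZ} by replacing each well-conditioned block with a scalar. The approximate inverse chains of \cite{PS} for diagonally dominant matrices are of a similar form. We take $Z$ as an input and do not count its construction.
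\end{remark}

Put
\[
\eps=2^{-\ell},\qquad\delta=2^{-10\ell},\qquad\theta_i=1/\lambda_i\in[1,2^\ell].
\]
Note that $|\lambda_i-\lambda_j|\le|\theta_i-\theta_j|$. Let $\Pi$ be the orthogonal projector onto the eigenvectors with $\lambda_i\le\frac32\lambda_k$. Their indices are at most $N$.

We use a compressed operator $\Theta=\Psi K^{-1}\Psi^T$ as in \cite{HHLZ}. The appendix of that paper improves the basis by applying $A^{-1}$ a second time. We apply it $O(\ell)$ times to a random basis and never orthogonalize. The resulting stiffness matrix is very badly conditioned, but Theorem~\ref{thm:inverse} depends only on the logarithm of the condition number.

\begin{lemma}\label{lem:compress}
Under Assumption~\ref{ass} one can construct, in $\tO(T)$ bit operations, exact operators $\Psi\in\R^{n\times N'}$ and $K\in\R^{N'\times N'}$ of length $\tO(1)$ and cost $\tO(T)$, where $N'=\tO(N)$ and $K\succeq\delta^{14}I$. Put
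\[
\Theta=\Psi K^{-1}\Psi^T,\qquad\widehat\Theta=A^{-1}\Pi+(I-\Pi)\Theta(I-\Pi).
\]
Then $0\preceq(I-\Pi)\Theta(I-\Pi)\preceq\frac23\theta_kI$, and $\|\Theta-\widehat\Theta\|\le\delta^6$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $\xi=\delta^7$. Take $\Phi$ from (T2), and assume that it embeds the range of $V=[v_1,\dots,v_N]$. We have $\|\Phi\|^2=O(n\ell)$. The matrix
\[
Z_J=\sum_{j<J}(I-ZA)^jZ
\]
satisfies $A^{1/2}(A^{-1}-Z_J)A^{1/2}=(I-A^{1/2}ZA^{1/2})^J$. Hence $\|Z_J\|\le2^\ell$ and
\[
\|Z_J^d-A^{-d}\|\le d\,2^{d\ell}(1-1/\ell)^J .
\]
Choose $d=O(\ell)$ and then $J=O(\ell^3)$ so that
\begin{equation}\label{eq:dJ}
2\|\Phi\|\big((3/4)^d+\|Z_J^d-A^{-d}\|\big)\le\xi .
\end{equation}
Define $\Psi=Z_J^d\Phi$ and $K=\Psi^TA\Psi+\xi^2I$. Their lengths and costs follow from Lemma~\ref{lem:ops}.

Let $D=A^{-1}-\Theta$. Completing the square gives
\begin{equation}\label{eq:var}
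b^TDb=\min_c\ \big(\|A^{1/2}(A^{-1}b-\Psi c)\|^2+\xi^2\|c\|^2\big).
\end{equation}
Thus $0\preceq\Theta\preceq A^{-1}$. This proves the bound on $(I-\Pi)\Theta(I-\Pi)$ and shows that $0\preceq D\preceq2^\ell I$.

Now let $\lambda_i\le\frac32\lambda_k$. By the embedding property there is a vector $c$ with $\|c\|\le2$ and $V^T\Phi c=V^Tv_i$. So $\Phi c=v_i+z$, where $V^Tz=0$ and $\|z\|\le2\|\Phi\|$. Since $\lambda_i/\lambda_{N+1}\le3/4$, inequality \eqref{eq:dJ} gives $\|\Psi(\lambda_i^dc)-v_i\|\le\xi$. Taking $b=\lambda_iv_i$ in \eqref{eq:var}, we obtain $\lambda_i^2\,v_i^TDv_i\le5\xi^2$, and therefore
\[
\|Dv_i\|^2\le\|D\|\,v_i^TDv_i\le5\cdot2^{3\ell}\xi^2 .
\]
Summing over these $i$ gives $\|D\Pi\|^2\le5\cdot2^{4\ell}\xi^2$. Finally $\widehat\Theta-\Theta=D\Pi+\Pi D(I-\Pi)$, whose norm is at most $5\cdot2^{2\ell}\xi\le\delta^6$.
\end{proof}

In particular, the $k$ largest eigenvalues of $\widehat\Theta$ are exactly $\theta_1,\dots,\theta_k$.

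\section{Rational Filtering Of The Spectrum}\label{sec:filter}

We approximate the step function by the trapezoidal rule for $\operatorname{sign}(x)=\frac2\pi\int_0^\infty x\,(x^2+t^2)^{-1}dt$ in the variable $\log t$. This construction is classical; see \cite{TW}. Put $a=10\ell$, so that $\delta=2^{-a}$, and let $t_j=e^{j/a}$. Define
\[
r(x)=\frac{2}{\pi a}\sum_{|j|\le3a^2}\frac{t_jx}{x^2+t_j^2},\qquad
\varphi(x)=\frac12+\frac{r(x)}{2(1+\delta)} .
\]

\begin{lemma}\label{lem:filter}
The function $\varphi$ maps $\R$ into $[0,1]$. It is at least $1-\delta$ on $[\delta,1/\delta]$ and at most $\delta$ on $[-1/\delta,-\delta]$. For real symmetric matrices $G,G'$ we have $\|\varphi(G)-\varphi(G')\|\le\delta^{-5}\|G-G'\|$.
\end{lemma}

\begin{proof}
The function $r$ is odd, and $r(e^y)=\frac1{\pi a}\sum_{|j|\le3a^2}\sech(j/a-y)$. By Poisson summation, the same expression summed over all $j\in\mathbb Z$ equals
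\[
1+2\sum_{l\ge1}\sech(\pi^2al)\cos(2\pi aly),
\]
which is within $\delta/2$ of $1$. The omitted terms are positive, and for $|y|\le a$ their total is at most $\frac4\pi e^{-2a}\le\delta/2$. Hence $0\le r\le1+\delta$ on $[0,\infty)$ and $r\ge1-\delta$ on $[\delta,1/\delta]$. This proves the scalar bounds. Since $x/(x^2+t^2)=\re\,(x-\mathrm it)^{-1}$, the resolvent identity bounds the Lipschitz constant by $\frac1{\pi a}\sum_jt_j^{-1}\le e^{3a}\le\delta^{-5}$.
\end{proof}

From now on we assume that the event of Lemma~\ref{lem:compress} holds, and we write
\[
F(\mu)=\varphi(A^{-1}-\mu I),\qquad\widehat F(\mu)=\varphi(\widehat\Theta-\mu I).
\]

\begin{lemma}\label{lem:table}
Let $\mu\in[0,2^\ell+1]$ be a dyadic number with $\tO(1)$ bits. In $\tO(NT)$ bit operations one can build a table which, with probability at least $1-\delta$, returns every entry of $\widehat F(\mu)$ within $2\delta$, at cost $\tO(N)$ per entry. If $\mu\ge\theta_k-3\delta$, then also $\|\widehat F(\mu)-F(\mu)\|\le\delta$.
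\end{lemma}

\begin{proof}
Let $M=\Psi^T\Psi$ be the mass matrix. For $z=\mu+\mathrm it$ with $t>0$, the imaginary part of $zK-M$ is $tK$. Hence $\|(zK-M)^{-1}\|\le t^{-1}\delta^{-14}$. Multiplying out shows that
\[
(\Theta-zI)^{-1}=-z^{-1}\big(I+\Psi(zK-M)^{-1}\Psi^T\big).
\]
Insert this into the definition of $\varphi$, with $z_j=\mu+\mathrm it_j$. The weights, the numbers $|z_j|^{-1}$ and the norms $\|(\Theta-z_jI)^{-1}\|$ are all $2^{O(\ell)}$. After rounding first the $t_j$ and then the coefficients to $O(\ell)$ bits, we therefore obtain
\begin{equation}\label{eq:poles}
\widetilde F(\mu)=c\,I+\sum_{|j|\le3a^2}\re\big(c_j\Psi(z_jK-M)^{-1}\Psi^T\big),\qquad
\|\widetilde F(\mu)-\varphi(\Theta-\mu I)\|\le\delta/2 .
\end{equation}

Represent each complex matrix $z_jK-M=B_1+\mathrm iB_2$ by the real matrix $B=\left(\begin{smallmatrix}B_1&-B_2\\B_2&B_1\end{smallmatrix}\right)$. This preserves norms and inverses. The matrix $B$ has order $2N'$, length $\tO(1)$ and cost $\tO(T)$. Apply Theorem~\ref{thm:inverse} with $X=Y^T=\operatorname{diag}(\Psi,\Psi)$ and with a sufficiently large parameter $\ell^{O(1)}$ in place of $\ell$. The $O(\ell^2)$ resulting tables give every entry of $\widetilde F(\mu)$ within $\delta/2$, with total failure probability at most $\delta$. By Lemmas~\ref{lem:compress} and \ref{lem:filter} we have $\|\varphi(\Theta-\mu I)-\widehat F(\mu)\|\le\delta$, and the first claim follows.

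The matrices $\widehat F(\mu)$ and $F(\mu)$ commute with $\Pi$ and agree on its range. On the complement, the spectra of $\widehat\Theta$ and $A^{-1}$ lie in $[0,\frac23\theta_k]$. If $\mu\ge\theta_k-3\delta$, then $\mu\ge\frac23\theta_k+\delta$, so both filtered matrices lie between $0$ and $\delta I$ there.
\end{proof}

\section{Overall Algorithms}\label{sec:overall}

The algorithm locates a level $\mu$ by bisection on the smoothed eigenvalue count $\tau(\mu)=\tr\widehat F(\mu)$ and then reads entries from the table at that level. By Lemma~\ref{lem:table}, one value of $\tau$ is obtained within $2n\delta$ at cost $\tO(NT)$. The bisection does not need $\tau$ to be monotone.

\begin{lemma}\label{lem:bisect}
Let $0\le\mu_-<\mu_+\le2^\ell+1$ and $c$ be dyadic numbers with $\tO(1)$ bits such that $\tau(\mu_-)\ge c-2n\delta$ and $\tau(\mu_+)\le c+2n\delta$. Then $O(\ell)$ such evaluations of $\tau$ give a point $\mu\in[\mu_-,\mu_+]$ with $|\tau(\mu)-c|\le3n\delta$.
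\end{lemma}

\begin{proof}
Replace $\mu_-$ by the midpoint if the computed value there is at least $c$, and replace $\mu_+$ otherwise. This preserves both inequalities. Stop when $\mu_+-\mu_-\le\delta^6$. By Lemma~\ref{lem:filter} we then have $|\tau(\mu_+)-\tau(\mu_-)|\le n\delta$, and we return $\mu_-$.
\end{proof}

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, with $\eps=2^{-\ell}$, a randomized algorithm uses $\tO(NT)$ bit operations and returns, with probability at least $1-\eps$,
\begin{itemize}
\item[(i)] the eigenvalue $\lambda_k$ within $\eps$;
\item[(ii)] a table that gives any entry of one fixed $\eps$-density matrix of order $k$ within $\eps$, at cost $\tO(N)$ per entry;
\item[(iii)] the sum $E_k$ within $\eps$;
\item[(iv)] a vector $y\ne0$ with $\|Ay-\lambda_ky\|\le\eps\|y\|$.
\end{itemize}
\end{thm}

\begin{proof}
We use Lemma~\ref{lem:compress} once and Lemma~\ref{lem:table} $O(\ell)$ times, each time with fresh randomness. The total failure probability is $O(\ell\delta)\le\eps$. Each table is queried $O(T)$ times, so the total cost is $\tO(NT)$.

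\emph{The eigenvalue.} Let $j\le k$. We have $\tau(0)\ge k(1-\delta)$ and $\tau(2^\ell+1)\le n\delta$. So Lemma~\ref{lem:bisect} applies with $c=j-\frac12$; call its output $\mu_j$. If $\theta_j\ge\mu_j+\delta$, then $\tau(\mu_j)\ge j-n\delta$. If $\theta_j\le\mu_j-\delta$, then $\tau(\mu_j)\le j-1+n\delta$. Both contradict the lemma, so
\begin{equation}\label{eq:muj}
|\mu_j-\theta_j|<\delta .
\end{equation}
In particular $|1/\mu_k-\lambda_k|\le2\delta$, which proves (i).

\emph{The density matrix.} The point $\mu_-=\mu_k-2\delta$ lies in $[\theta_k-3\delta,\theta_k-\delta]$, so $\tau(\mu_-)\ge k-n\delta$. Apply Lemma~\ref{lem:bisect} with this $\mu_-$, with $\mu_+=2^\ell+1$ and with $c=k$, and let $\mu$ be the output. Put $P=F(\mu)$, so that $o_i=\varphi(\theta_i-\mu)$. By Lemma~\ref{lem:table}, the table at $\mu$ gives the entries of $P$ within $3\delta$, and $|\sum_io_i-k|\le4n\delta$.

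Suppose that $\lambda_i\le\lambda_{k+1}-2\delta$. Then $i\le k$ and $\theta_i\ge\theta_{k+1}+2\delta$. If $\mu\le\theta_i-\delta$, then $o_i\ge1-\delta$. Otherwise $\mu>\theta_{k+1}+\delta$, so $o_j\le\delta$ for all $j>k$. In that case $\sum_{j\le k}o_j\ge k-5n\delta$, which forces $o_i\ge1-5n\delta$.

Suppose next that $\lambda_i\ge\lambda_k+2\delta$. Then $i>k$ and $\theta_i\le\theta_k-2\delta$. If $\mu\ge\theta_i+\delta$, then $o_i\le\delta$. Otherwise $\mu<\theta_k-\delta$, so $o_j\ge1-\delta$ for all $j\le k$, which forces $o_i\le5n\delta$. Thus $P$ is a $5n\delta$-density matrix, and (ii) follows.

\emph{The eigenvalue sum.} Evaluate $\tr(AP)=\sum_{i,j}A_{ij}P_{ij}$ with one query for each nonzero entry of $A$. By Lemma~\ref{lem:energy} the error is at most $3n^2\delta+5n(n+1)\delta\le\eps$. This proves (iii).

\emph{The eigenvector.} Let $W=F(\mu_k-2\delta)-F(\mu_k+2\delta)=\sum_iw_iv_iv_i^T$. Two tables give its entries within $6\delta$. By Lemma~\ref{lem:filter} and \eqref{eq:muj},
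\[
-\delta\le w_i\le1,\qquad w_k\ge1-2\delta,\qquad|w_i|\le\delta\ \text{ if }|\theta_i-\theta_k|\ge4\delta .
\]
Hence $\|(A-\lambda_kI)W\|\le4\delta$ and $\tr W\ge1-(n+1)\delta$. The largest computed diagonal entry is therefore at least $1/(2n)$. Let $y$ be the computed column through that entry. Then $\|y\|\ge1/(2n)$ and
\[
\|(A-\lambda_kI)y\|\le4\delta+6\sqrt n\,\delta\le\eps\|y\| ,
\]
which proves (iv).
\end{proof}

Forming $K$ and $M$ and treating them as dense matrices would cost $\tO(NT+N^{\omega_0})$. The theorem removes the second term, which dominates when $N$ is close to $n$ and $T$ is nearly linear.

\begin{corollary}\label{cor:main}
Let $A\in\R^{n\times n}$ be symmetric with $\|A\|\le1$ and entries in $2^{-b}\mathbb Z$, and let $m=\nnz(A)+n$. For every $1\le k<n$ and $\eps\in(0,1/2)$, outputs (i)--(iv) of Theorem~\ref{thm:main} can be computed, with probability at least $1-\eps$, in
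\[
mn\,\big(b+\log(n/\eps)\big)^{O(1)}
\]
bit operations. Each entry of the density matrix costs $n\,(b+\log(n/\eps))^{O(1)}$.
\end{corollary}

\begin{proof}
The matrix $A'=(A+2I)/4$ has spectrum in $[1/4,3/4]$. It satisfies Assumption~\ref{ass} with $Z=I$, $N=n$, $T=\tO(m)$ and a suitable $\ell=O(b+\log(n/\eps))$ with $2^{-\ell}\le\eps/4$. Passing from $A'$ back to $A$ multiplies the errors by at most $4$.
\end{proof}

For a sparse matrix $B$ with $\|B\|\le1$, applying the corollary to $\left(\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right)$ gives any singular value and any Ky Fan norm of $B$, including the nuclear norm.

A table can also be queried in blocks. This gives a whole segment of the spectrum.

\begin{thm}\label{thm:segment}
Under Assumption~\ref{ass}, let $1\le s\le k$. With probability at least $1-\eps$, all of $\lambda_{k-s+1},\dots,\lambda_k$ can be computed within $\eps$ in $\tO\big(N(T+s^{\omega_0-1})\big)$ bit operations. In the setting of Corollary~\ref{cor:main} the cost is $\tO\big(n(m+s^{\omega_0-1})\big)$.
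\end{thm}

\begin{proof}
Put $j=k-s+1$ and $\rho=2^{-2\ell}$, and compute $\mu_j$ and $\mu_k$ as in \eqref{eq:muj}. If $\mu_j-\mu_k\le8\rho$, return $1/\mu_k$ for every index. Otherwise draw $\alpha$ and $\beta$ uniformly from $\rho/\delta$ consecutive multiples of $\delta$ in $[\mu_k+\rho,\mu_k+2\rho]$ and $[\mu_j-2\rho,\mu_j-\rho]$, respectively. With probability at least $1-4n\delta/\rho$, both are at distance at least $\delta$ from every $\theta_i$.

In that case $F(\alpha)$ and $F(\beta)$ are within $\delta$ of spectral projectors. Rounding their computed traces identifies the set $\mathcal I=\{i:\alpha<\theta_i<\beta\}$, which is contained in $\{j,\dots,k\}$. For the other indices of the segment, $1/\mu_j$ or $1/\mu_k$ has error $O(\rho)$.

Let $V$ and $\Lambda$ hold the eigenvectors and eigenvalues of $A$ with indices in $\mathcal I$. By \eqref{eq:poles} and the proof of Lemma~\ref{lem:table},
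\[
\|\widetilde F(\alpha)-\widetilde F(\beta)-VV^T\|\le7\delta .
\]
Draw $\Omega\in\R^{n\times s'}$, with $s'=\tO(s)$, from (T2). With probability at least $1-\delta$, the matrix $U=V^T\Omega$ satisfies $UU^T\succeq I/2$. Put
\[
G_0=\Omega^TVV^T\Omega=U^TU,\qquad G_1=\Omega^TAVV^T\Omega=U^T\Lambda U .
\]
To approximate these matrices, apply Theorem~\ref{thm:inverse}(iii) to each pole in \eqref{eq:poles}, with left factor $\Omega^T\Psi$ or $\Omega^TA\Psi$ and right factor $\Psi^T\Omega$. The term $cI$ needs $\tO(s)$ exact products. Since $s\le N$, the cost is as stated. Since $\|\Omega\|^2$ and $s'$ are at most $2^{2\ell}$, we obtain symmetric approximations of $G_0$ and $G_1$ with norm error at most $2^{-7\ell}$.

The nonzero eigenvalues of the pencil $(G_1,G_0+\rho I)$ are those of
\[
\Lambda^{1/2}\,UU^T(UU^T+\rho I)^{-1}\Lambda^{1/2}.
\]
This matrix lies between $(1-2\rho)\Lambda$ and $\Lambda$. The Rayleigh quotients of the pencil lie in $[0,1]$, and the errors in $G_0$ and $G_1$ change them by at most $4\cdot2^{-7\ell}/\rho$. By the min-max principle, the $|\mathcal I|$ largest eigenvalues of the computed pencil are within $O(\rho)$ of the required ones. We find them by (T3), with parameter $O(\ell)$. The last statement follows as in Corollary~\ref{cor:main}.
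\end{proof}

\section{Comparison With Cycle Detection}\label{sec:lower}

The directed cycle hypothesis, called the $k$-Cycle hypothesis in \cite{AHRVW}, states that for every $c>0$ there is an $h$ such that directed cycles of length $h$ in graphs with $m$ edges cannot be detected in time $O(m^{2-c})$, even with randomization. The reduction below follows the idea of Musco et al.\ \cite{MNSUW}, who read triangle counts from Taylor coefficients of spectral sums.

\begin{thm}\label{thm:lower}
Let $c\in(0,1)$. Suppose that, in the setting of Corollary~\ref{cor:main}, $E_k$ can be approximated within $\eps$ in $m^{2-c}(b+\log(n/\eps))^{O(1)}$ bit operations whenever $k=n/2$ and $\lambda_{k+1}-\lambda_k\ge1/2$. Then the directed cycle hypothesis is false.
\end{thm}

\begin{proof}
Fix $h\ge3$. By color coding \cite{AYZ}, it suffices to treat graphs with layers $V_0,\dots,V_{h-1}$ whose edges go from $V_i$ to $V_{i+1\bmod h}$. Let
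\[
\psi(x)=\sqrt{1+(1+x)^2}=\sum_j\psi_jx^j .
\]
This function is analytic for $|x|<\sqrt2$, and Cauchy's estimate gives $|\psi_j|\le3$. It is not a polynomial. Replacing the vertices of one layer by directed paths of constant length increases $h$, so we may assume that $\psi_h\ne0$. The number $\nu$ of vertices is at most a constant times the number of edges.

Let $G_+$ be the adjacency matrix of the underlying undirected graph. Let $G_-$ be obtained from it by negating the entries between $V_{h-1}$ and $V_0$. A closed walk changes sign exactly when it winds around the layers an odd number of times. Such a walk has at least $h$ steps. If it has exactly $h$, it traces a directed $h$-cycle in one of the two directions. So if there are $\mathcal C$ directed $h$-cycles, then
\[
\tr G_+^j=\tr G_-^j\quad(j<h),\qquad\tr G_+^h-\tr G_-^h=4h\,\mathcal C .
\]
Choose a power of two $\eta=\nu^{-O(h)}$ with $12\nu^{h+2}\eta\le|\psi_h|$. Since $\|G_\pm\|\le\nu$ and $\eta\nu\le1/2$,
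\begin{equation}\label{eq:taylor}
\big|\tr\psi(\eta G_+)-\tr\psi(\eta G_-)-4h\,\mathcal C\,\psi_h\eta^h\big|\le12\nu(\eta\nu)^{h+1}\le|\psi_h|\eta^h .
\end{equation}

Now consider the sparse matrices
\[
A_\pm=\frac14\begin{pmatrix}I+\eta G_\pm&I\\I&-I-\eta G_\pm\end{pmatrix}.
\]
Each eigenvalue $x$ of $G_\pm$ gives the eigenvalues $\psi(\eta x)/4$ and $-\psi(\eta x)/4$ of $A_\pm$. Thus $\|A_\pm\|\le1$, the gap at $k=\nu$ is at least $1/2$, and $E_\nu(A_\pm)=-\frac14\tr\psi(\eta G_\pm)$. By \eqref{eq:taylor}, approximating these two sums within $|\psi_h|\eta^h/8$ decides whether $\mathcal C=0$. Both $b$ and $\log(1/\eps)$ are $O(\log\nu)$, so the running time is $O(m^{2-c/2})$ for every fixed $h$.
\end{proof}

Adding isolated vertices makes $m=O(n)$ in this construction, so the lower bound applies to matrices with linearly many nonzero entries. It concerns $E_k$. We do not prove a matching bound for a single eigenvalue.

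\section{Conclusion And Future Works}\label{sec:conclusion}

We have shown that the $k$th eigenpair, the sum of the $k$ leftmost eigenvalues and selected entries of the density matrix of any sparse symmetric matrix can be approximated in $\tO(mn)$ bit operations. Under Assumption~\ref{ass}, operator compression replaces $n$ by the number of eigenvalues on the scale of $\lambda_k$. Both results rest on a small perturbation after which two exact solves determine the whole inverse.

The results are asymptotic. We have not optimized the powers of $\ell$, which are large, and we report no numerical experiments. The main remaining question is whether all $k$ leftmost eigenpairs can be listed at the same cost and accuracy. Our table needs $\tO(N)$ operations per entry, so it does not settle this. It would also be useful to remove the randomness from Lemma~\ref{lem:coprime}, and to allow preconditioners that can only be applied approximately.

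\end{document}
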